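# Fluctuations of Online Inducing Points Selection on High-Dimensional Uniform Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian Processes (**GPs**) summarize their data with inducing points (**IPs**). The online rule **OIPS** of Galy-Fajou & Opper (2021) keeps a sample when its kernel value with every current IP is below a threshold $\rho$. Its authors liken it to a determinantal point process (**DPP**).

We determine the covariance of the selected set for a squared exponential kernel and a Poisson stream of uniform inputs in high dimension $D$. The number $t$ of samples per exclusion ball may range from $1$ to $(cD/\log D)^{D/2}$. On tori and spheres, the count of IPs is asymptotically Gaussian and its variance stops growing with $t$. In $\mathbb R^D$ we obtain the structure factor at every frequency.

The squared kernel discrepancy of OIPS, relative to independent points, is asymptotically $(1-(1+t)^{-2\rho})/(2\rho\log(1+t))$. No stationary negatively correlated process of the same intensity, in particular no stationary Hermitian DPP, goes below $1-\rho-o(1)$. The saturated state $t=\infty$ is not covered.

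## 1 Introduction

Streaming GPs (Bui et al., 2017) need IPs that can be chosen while the data arrive. Offline, DPPs are a standard choice, because they repel their points and their law is explicit (Kulesza & Taskar, 2012; Burt et al., 2019). Galy-Fajou & Opper (2021) proposed OIPS as a one-pass substitute. They estimated the mean number of IPs, and observed that its output has a higher and less variable DPP likelihood than an actual DPP sample.

This leaves open what kind of random set OIPS produces, and whether it is really more regular than a DPP. Each decision depends on a long chain of earlier ones, so the answer cannot be read off from the rule.

The same question is studied in statistical physics, where OIPS on uniform inputs is called random sequential addition (**RSA**) of spheres. From simulations of saturated RSA, Torquato et al. (2006) and Zhang & Torquato (2013) predicted two effects as $D\to\infty$. Correlations beyond the hard core should disappear (*decorrelation*). Zhang and Torquato also expect the variance-to-mean ratio of counts in large regions to tend to zero (*hyperuniformity*). We prove both effects before saturation, as part of an explicit description of the fluctuations.

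Our contributions, for uniform Poisson streams with $1\le t\le(cD/\log D)^{D/2}$ and large $D$, are:

- On tori and spheres, the covariance of the selected set in operator norm, a central limit theorem, and decorrelation up to order $D$.
- In $\mathbb R^D$, the structure factor uniformly in the frequency. At frequency zero it falls to $(1+o(1))/(D\log D)$ at the end of the range.
- A separation in kernel discrepancy between OIPS and all stationary negatively correlated processes, by a factor up to order $D\log D$.

Section 2 reviews earlier work. Section 3 states the results, Section 4 evaluates them, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Inducing points selection methods

The variational approximation of Titsias (2009) depends on a set $Z$ of $M$ locations. Burt et al. (2019) bound its error when $Z$ is a $k$-DPP sample of the data. Online rules go back to the novelty test of Csató & Opper (2002). The test used by OIPS is also known as the coherence criterion (Richard et al., 2009).

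The regularity of a random set is measured by the variance of its linear statistics $Z(g)=\sum_{z\in Z}g(z)$. Reducing this variance is a main attraction of DPPs (Bardenet & Hardy, 2020).

### 2.2 Random sequential addition

Central limit theorems for RSA are known in fixed dimension (Dvoretzky & Robbins, 1964; Penrose & Yukich, 2002; Schreiber et al., 2007). For $D\ge2$ their variances are not explicit. Formal density expansions are given by Tarjus et al. (1991). Explicit means and variances are available when the geometry is replaced by a random graph (Dhara et al., 2018).

In high dimension, Campos et al. (2023) analyze a modified greedy process, which adds artificial conflicts to keep degrees regular. We use their observation that two unit balls barely overlap unless their centers are within about $D^{-1/2}$, up to logarithms. Hyperuniformity and decorrelation were introduced by Torquato & Stillinger (2003, 2006).

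### 2.3 Poincaré inequalities for point processes

Boudou et al. (2006) and Kondratiev et al. (2013) derive Poincaré inequalities for Gibbs point processes from a Bochner identity. Göbel et al. (2026) apply this method to equilibrium hard spheres. We use the same identity, but its positivity condition is available to us only on typical configurations. We therefore use weak Poincaré inequalities (Röckner & Wang, 2001) and carry them forward in time, in the spirit of the annealing argument of Huang et al. (2025).

## 3 Algorithm

### 3.1 Adding new inducing points

Let $k(x,y)=\exp(-\|x-y\|^2/l^2)$. OIPS adds a sample $x$ to $Z$ when $\max_{z\in Z}k(x,z)<\rho$. Equivalently, $x$ must lie outside an *exclusion ball* around every IP.

We measure lengths so that the exclusion ball $B(x)$ has radius $1$, and volumes so that $|B(x)|=1$. The input space $\Omega$ is one of:

- a flat torus of dimension $D$ and side $L\in[10,4e^{D^3}]$;
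- the sphere $S^D$, with exclusion caps of a fixed angle $\theta\in(0,\pi/2)$;
- the whole space $\mathbb R^D$.

Samples arrive as a Poisson process of unit rate on $\Omega\times(0,\infty)$. Thus $t$ is the mean number of samples seen per exclusion ball. Let $Z_t$ be the selected set and put

$$\tau=\log(1+t),\qquad Ag(x)=\int_{B(x)}g(y)\,dy,\qquad \Psi(u)=\frac{1-e^{-u}}{u},$$

with $\Psi(0)=1$.

### 3.2 Theoretical guarantees

Fix an integer $K\ge2$. There are $c>0$ and $D_0$, depending only on $K$ and $\theta$, such that Theorems 1 to 3 hold for $D\ge D_0$ and

$$1\le t\le T_D:=(cD/\log D)^{D/2}.$$

Limits are taken as $D\to\infty$ and are uniform in $t$.

**Covariance of the selected set:**

**Theorem 1.** *Let $\Omega$ be a torus or a sphere as above.*

*(a) For every real $g\in L^2(\Omega)$,*
$$\big|\operatorname{Var}Z_t(g)-\tau\langle g,\Psi(2\tau A)g\rangle\big|\le D^{-K}\|g\|_2^2 .$$

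*(b) If $\tau\|g\|_4^4/\|g\|_2^4\to0$, then $Z_t(g)$, centered and divided by its standard deviation, converges in law to $\mathcal N(0,1)$.*

*(c) For $1\le j\le D$, the $j$-point correlation function (factorial moment density) of $Z_t$ is*
$$(1+O(D^{-K}))\,\tau^j\prod_{i<i'}\mathbf 1\{\operatorname{dist}(x_i,x_{i'})>1\}$$
*plus a nonnegative remainder whose integral over $\Omega^j$ is at most $e^{-D^K}$.*

Taking $g=1$ shows that the number $M$ of IPs is asymptotically Gaussian, with

$$\mathbb EM=(1+o(1))\,|\Omega|\,\tau,\qquad \operatorname{Var}M=\frac{|\Omega|}{2}\Big(1-\frac1{(1+t)^2}+o(1)\Big).$$

Parts (a) and (c) are compatible because correlations that are tiny at each point add up over a very large volume.

**Structure factor:** In $\mathbb R^D$, let $Q_H=[0,H)^D$ for integer $H$, and define

$$S_t(\omega)=\lim_{H\to\infty}\frac{\operatorname{Var}\sum_{z\in Z_t\cap Q_H}e^{i\omega\cdot z}}{\mathbb E\,\#(Z_t\cap Q_H)},\qquad \hat a(\omega)=\int_{B(0)}e^{i\omega\cdot x}dx .$$

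**Theorem 2.** *In $\mathbb R^D$, the set $Z_t$ has intensity $(1+O(D^{-K}))\tau$, and*
$$\sup_\omega\big|S_t(\omega)-\Psi(2\tau\hat a(\omega))\big|\le D^{-K}.$$
*In particular $S_t(0)=(1+o(1))/(2\tau)$ whenever $t\to\infty$, and $S_{T_D}(0)=(1+o(1))/(D\log D)$.*

**Comparison with determinantal sampling:** For a stationary process $Z$ in $\mathbb R^D$, let $m_H=\sum_{z\in Z\cap Q_H}k(z,\cdot)$, an element of the reproducing kernel Hilbert space $\mathcal H$. The squared kernel discrepancy per point is

$$\mathcal R(Z)=\lim_{H\to\infty}\frac{\mathbb E\|m_H-\mathbb Em_H\|_{\mathcal H}^2}{\mathbb E\,\#(Z\cap Q_H)} .$$

It equals $1$ for a Poisson process.

**Theorem 3.** *Fix $\rho\in(0,1)$.*

*(a) OIPS satisfies $\mathcal R(Z_t)=(1+o(1))\,\Psi(2\rho\tau)$.*

*(b) Every stationary process $Z$ with intensity at most $D^2$ and normalized pair correlation at most $1$ satisfies $\mathcal R(Z)\ge1-\rho-o(1)$. This includes stationary DPPs of such intensity with a Hermitian kernel.*

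At $t=T_D$ the two values differ by a factor of at least $(1-o(1))\rho(1-\rho)D\log D$.

**Idea of the proof:** The IPs and their arrival times form a Gibbs point process. We prove a weak Poincaré inequality for it, with constant $3$ (Theorem 4, Appendix B). The inequality implies that the uncovered set is evenly spread. This property survives for a short time, and it then yields the inequality at the later time. The inequality also shows that the uncovered volume responds linearly to the IPs. Their fluctuations therefore follow an Ornstein–Uhlenbeck equation with drift $-A$, whose covariance is $\int_0^\tau e^{-2uA}du=\tau\Psi(2\tau A)$.

## 4 Examples

The table evaluates the limits as $D\to\infty$ for $\rho=0.7$, a threshold used by Galy-Fajou & Opper. The entries are values of the formulas, not simulations.

| Samples per exclusion ball $t$ | $1$ | $10$ | $10^2$ | $10^4$ |
|---|---|---|---|---|
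| $S_t(0)$ | 0.54 | 0.21 | 0.11 | 0.05 |
| $\mathcal R$ for OIPS | 0.64 | 0.29 | 0.15 | 0.08 |
| Lower bound of Theorem 3(b) | 0.30 | 0.30 | 0.30 | 0.30 |

In this limit, ten samples per ball suffice to pass the bound for negatively correlated processes.

## 5 Conclusion

On high-dimensional uniform streams, the set selected by OIPS is nearly uncorrelated beyond its hard core, yet its smooth statistics fluctuate far less than those of independent points. On long streams this rigidity exceeds what negative correlations can produce.

Several questions remain. The prediction of Zhang & Torquato concerns $t=\infty$, which we do not reach. Theorem 3 concerns kernel discrepancy and does not bound the Nyström error. It also does not cover a $k$-DPP drawn from a finite dataset, whose correlations need not stay negative after averaging over the data. Finally, our $D_0$ is very large, and we have not treated non-uniform inputs.

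## Appendix A. Derivations

### A.1 Geometry

In Appendices A to C, $\Omega$ is a torus or a sphere. Let $v(s)$ be the volume of a ball of radius $s$, and put

$$a(x,y)=\mathbf 1\{y\in B(x)\},\qquad I(x,y)=|B(x)\cap B(y)|.$$

Both kernels integrate to $1$ in $y$. We often use Schur's test: a symmetric kernel has operator norm at most its largest absolute row integral.

Set $n=D^{2K+5}$, $\varepsilon=n^{-40}$ and $T=T_D$. Note that $\log(1+T)\le D^2\le n$.

**Lemma 1.** *For $c$ small and $D$ large there is $r\in(0,1/2)$ such that:*

1. *There is a set $\mathcal N$ of at most $e^n$ points such that each $x$ has an $x'\in\mathcal N$ with $\operatorname{dist}(x,x')\le r$ and $|B(x)\triangle B(x')|\le v(2r)$.*
2. *$I(x,y)\le\varepsilon$ whenever $\operatorname{dist}(x,y)>r$.*
3. *$A\succeq-\varepsilon$.*
4. *$(1+T)\,v(2r)\,v(4)\le\varepsilon^2$.*

*Proof.* Take $r^2=C\log n/D$ with $C$ large. In both spaces $s^D\le v(s)\le(\pi s/2)^D$ for $s\le1$, and $v(4)\le4^D$. This gives 4 when $c$ is small. Balls with centers at distance $h\le1$ have symmetric difference at most $2(1-v(1-h))\le2Dh$. A net of mesh $h=(2r)^D/(2D)$ has $e^{O(D^4)}$ points, which gives 1.

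On the torus, the lens in 2 lies in a ball of radius $\sqrt{1-r^2/4}$, so $I\le e^{-Dr^2/8}$. The eigenvalues of $A$ are values of $\hat a(\omega)=\nu!\,(2/|\omega|)^\nu J_\nu(|\omega|)$, where $\nu=D/2$. The Bessel function $J_\nu$ is positive on $(0,\nu]$ and bounded by $1$ in modulus. Hence $\hat a\ge-O(\sqrt D\,(2/e)^{D/2})$.

On the sphere, two caps with centers at angle $2\phi\le2\theta$ meet inside a cap of angle $\theta'$, where $\cos\theta'=\cos\theta/\cos\phi$. Therefore
$$I\le(\sin\theta'/\sin\theta)^D=(1-\cot^2\theta\tan^2\phi)^{D/2},$$
which gives 2.

By the Funk–Hecke and Laplace formulas, the eigenvalues on the sphere are $\mathbb E(\cos\phi+iU\sin\phi)^j$ for $j\ge0$. Here $\phi$ is the polar angle of a uniform point of the cap, and $U$ is one coordinate of an independent uniform point of $S^{D-1}$. Outside probability $e^{-c'D^{1/3}}$, we have $\phi\ge\theta/2$ and $|U|\le D^{-1/3}$. A negative real part then requires $jD^{-1/3}\tan\theta\ge\pi/2$, which makes the modulus at most $e^{-c'D^{1/3}}$. Here $c'>0$ depends only on $\theta$. This gives 3. ∎

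From now on we use only Lemma 1 and the homogeneity of $\Omega$. Put

$$R=e^{2n},\qquad\delta=n^{-4},\qquad\kappa=\varepsilon/v(4),\qquad\sigma=(1+T)v(2r)\le\varepsilon\kappa .$$

By item 1, both $|\Omega|$ and the number of IPs are at most $e^n$.

### A.2 The Gibbs structure

A *configuration* $\eta$ is a finite set of points $p=(x,s)\in\Omega\times(0,t]$ whose locations are more than $1$ apart. Its *vacant set* $V_s(\eta)$ is the complement of the exclusion balls of its points with time at most $s$. Let $\mu_s^\eta$ be the measure with density $(1+s)\mathbf 1_{V_s(\eta)}$. A ball of radius $2r$ always has $\mu^\eta_s$-mass at most $\sigma$.

Let $\xi=\xi_t$ consist of the IPs with their arrival times, and write $\mu_s=\mu_s^\xi$. IPs appear at unit rate on the vacant set. Hence $\xi_t$ has density $\exp(-\int_0^t|V_s(\eta)|ds)$ with respect to $\sum_m dp_1\cdots dp_m/m!$.

Adding $p=(x,s)$ to $\eta$ multiplies this density by

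$$c_t(p,\eta)=\mathbf 1\{x\in V_t(\eta)\}\exp\int_s^t|B(x)\cap V_u(\eta)|\,du .$$

We drop the subscript $t$ when it is clear. For bounded $f$ it follows that

$$\mathbb E\sum_{p\in\xi}f(p,\xi-p)=\mathbb E\int f(p,\xi)\,c(p,\xi)\,dp. \tag{1}$$

For $q=(y,s')$ we have $c(q,\eta+p)=c(q,\eta)(1-\Gamma(p,q))$, where

$$\Gamma=1-(1-a(x,y))e^{-w},\qquad w(p,q)=\int_{\max(s,s')}^t|B(x)\cap B(y)\cap V_u(\eta)|\,du .$$

Let $\nabla_pF(\eta)=F(\eta+p)-F(\eta)$, taken to be zero if $\eta+p$ is not a configuration. By (1), the adjoint of $\nabla$ is

$$\nabla^*u(\eta)=\sum_{p\in\eta}u(p,\eta-p)-\int u(p,\eta)c(p,\eta)\,dp .$$

The bounded operator $\mathcal L=-\nabla^*\nabla$ generates a reversible birth and death chain. Its Dirichlet form is $\mathcal E_t(F)=\mathbb E\int(\nabla_pF)^2c(p,\xi)\,dp$.

**Lemma 2** (Bochner identity). *For bounded $u$,*

$$\mathbb E(\nabla^*u)^2=\mathbb E\!\int\! u^2c+\mathbb E\!\iint\!\Gamma(p,q)u(p)u(q)c(p)c(q)+\mathbb E\!\sum_{p\ne q\in\xi}\!\big[\nabla_qu(p,\cdot)\nabla_pu(q,\cdot)\big](\xi-p-q).$$

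*Proof.* The left side equals $\mathbb E\int u(p)\,\nabla_p\nabla^*u\;c(p)\,dp$, and

$$\nabla_p\nabla^*u(\eta)=u(p,\eta)+\int\Gamma(p,q)u(q,\eta)c(q,\eta)dq+\sum_{q\in\eta}\nabla_pu(q,\eta-q)-\int\nabla_pu(q,\eta)c(q,\eta+p)dq .$$

The first two terms give the first two terms of the claim. Apply (1) to the sum, and use that $c(p,\eta)c(q,\eta+p)$ is symmetric in $p,q$. The last two terms then contribute $\mathbb E\iint\nabla_qu(p)\nabla_pu(q)\,c(p,\xi)c(q,\xi+p)$. Two applications of (1) turn this into the stated sum. ∎

## Appendix B. A weak Poincaré inequality

Call $\eta$ *regular up to $t$* if, for all $s\le t$,

$$\mu_s^\eta(B(x))\ge1-\delta\quad\text{for all }x\in V_s(\eta), \tag{R1}$$
$$\mu_s^\eta(B(x)\cap B(y))\le(1+\delta)I(x,y)+\kappa\quad\text{for all }x,y. \tag{R2}$$

Call $\eta$ *robust* if it is regular after any deletion of at most $n$ points.

Under (R2), unit balls have mass at most $1+2\delta$, and lenses with $\operatorname{dist}(x,y)>r$ have mass at most $3\varepsilon$. Averaging over unit balls shows that $\Omega$ has mass at most $2e^n$, and a ball of radius $3$ has mass at most $2v(4)$.

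Write $\mathrm P(t,\gamma)$ for the statement
$$\operatorname{Var}F(\xi_t)\le3\,\mathcal E_t(F)+\gamma\quad\text{for all measurable }F\text{ with values in }[0,1].$$

**Theorem 4.** *For every $t\le T$, the configuration $\xi_t$ is robust up to $t$ with probability at least $1-e^{-n^8}$, and $\mathrm P(t,e^{-n^8})$ holds.*

### B.1 Positivity on regular configurations

**Lemma 3.** *Let $\eta$ be regular up to $t$, and let $\mu=\mu_t^\eta$. The spatial marginal of $c(p,\eta)dp$ is at most $2n\mu$, so its total mass is at most $R$. For bounded $f$,*
$$\iint\Gamma(p,q)f(p)f(q)\,c(p)c(q)\ge-\tfrac12\int f^2c .$$

*Proof.* We have
$$c((x,s),\eta)\le\mathbf 1_{V_t}(x)\Big(\frac{1+t}{1+s}\Big)^{1+2\delta}\le2\,\mathbf 1_{V_t}(x)\frac{1+t}{1+s}.$$
Integrating in $s$ gives the first claim.

Write $\Gamma=a+w+\Gamma_0$. The kernel $w$ is positive semidefinite, being the Gram kernel of the functions $(z,u)\mapsto a(x,z)\mathbf 1\{u\ge s,\ z\in V_u\}$.

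By (R2), $w\le2n$ and $w\le n(2I+\kappa\mathbf 1\{\operatorname{dist}\le2\})$. In particular $w\le3n\varepsilon$ beyond distance $r$. Hence
$$|\Gamma_0|\le aw+(1-a)w^2\le2n\,\mathbf 1\{\operatorname{dist}\le r\}+3n\varepsilon(a+w).$$
Since $\int I(x,y)\mu(dy)=\int_{B(x)}\mu(B(z))dz\le2$, the row integrals of $|\Gamma_0|$ against $c$ are $O(n^3\varepsilon)$.

It remains to treat $a$. Let $A_\mu$ be the operator with kernel $a$ on $L^2(\mu)$. Let $a_3^\mu$ and $a_3$ be the kernels of $A_\mu^3$ and $A^3$. Two uses of (R2) give

$$\begin{aligned}a_3^\mu(x,y)&=\int_{B(x)}\mu(B(z)\cap B(y))\,\mu(dz)\\&\le(1+\delta)\int_{B(y)}\mu(B(x)\cap B(z))\,dz+2\kappa\le(1+\delta)^2a_3(x,y)+4\kappa .\end{aligned}$$

So the symmetric kernel $(1+\delta)^2a_3+4\kappa\mathbf 1\{\operatorname{dist}\le3\}-a_3^\mu$ is nonnegative. For $x\in V_t$, (R1) and (R2) bound its row integral against $\mu$ by
$$(1+\delta)^2(1+2\delta)+8\varepsilon-(1-\delta)^3=O(\delta).$$
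The indicator term alone has row integrals at most $8\varepsilon$. Thus $A_\mu^3$ is within $O(\delta)$, in norm, of the operator with kernel $(1+\delta)^2a_3$ on $L^2(\mu)$.

For $\varphi\in L^2(\mu)$ let $\psi(z)=\int_{B(z)}\varphi\,d\mu$. Cauchy–Schwarz gives $\|\psi\|_2^2\le2\|\varphi\|_\mu^2$. Therefore
$$\iint a_3\,\varphi\,\varphi\,d\mu\,d\mu=\langle\psi,A\psi\rangle\ge-2\varepsilon\|\varphi\|_\mu^2 .$$
It follows that $A_\mu^3\succeq-O(\delta)$, and so $A_\mu\succeq-O(\delta^{1/3})$.

Finally, let $\varphi\,d\mu$ be the spatial marginal of $fc\,dp$. Then $\|\varphi\|_\mu^2\le2n\int f^2c$. The contribution of $a$ is $\langle\varphi,A_\mu\varphi\rangle_\mu\ge-O(n^{-1/3})\int f^2c$. ∎

### B.2 Advancing the inequality in time

Choose $\Delta\in[n^{-6}/2,n^{-6}]$ so that $J=\log(1+T)/\Delta$ is an integer. Then $J\le2n^7$. Put $t_i=e^{i\Delta}-1$.

**Lemma 4.** *Let $t\in(t_i,t_{i+1}]$, and suppose that $\xi_t$ is robust up to $t$ with probability at least $1-\beta$. Then $\mathrm P(t_i,\gamma)$ implies $\mathrm P(t,\gamma+R^4\beta)$.*

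*Proof.* By (1), at time $t$ and likewise at time $t_i$,

$$\mathbb E\Big[\mathbf 1\{\xi\text{ irregular}\}\int c(p,\xi)dp\Big]=\mathbb E\sum_{p\in\xi}\mathbf 1\{\xi-p\text{ irregular}\}\le R\beta. \tag{2}$$

*Step 1: decay of the energy.* Let $0\le F\le1$, and apply Lemma 2 to $u(p,\eta)=\mathbf 1\{\eta\text{ regular}\}\nabla_pF(\eta)$.

When $\xi$ is robust, $\nabla^*u=-\mathcal LF$, and each term of the last sum in Lemma 2 equals $(\nabla_p\nabla_qF)^2\ge0$. In all cases $|\nabla^*u|\le2R$, and that sum is at least $-4R^2$. By Lemma 3 and (2), the first two terms add up to at least $\frac12(\mathcal E_t(F)-R\beta)$. Hence
$$\mathbb E(\mathcal LF)^2\ge\tfrac12\mathcal E_t(F)-9R^2\beta .$$

The function $F_s=e^{s\mathcal L}F$ also has values in $[0,1]$. We have $\frac d{ds}\mathcal E_t(F_s)=-2\mathbb E(\mathcal LF_s)^2$ and $\frac d{ds}\operatorname{Var}F_s=-2\mathcal E_t(F_s)$. Therefore

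$$\mathcal E_t(F_s)\le e^{-s}\mathcal E_t(F)+18R^2\beta,\qquad\operatorname{Var}F\le2\mathcal E_t(F)+36sR^2\beta+\operatorname{Var}F_s. \tag{3}$$

*Step 2: the new points.* Condition on $\eta=\xi_{t_i}$, assumed regular up to $t_i$, and let $\mu=\mu^\eta_{t_i}$. The new points $\zeta=\xi_t\setminus\eta$ satisfy (1) and Lemma 2, with $c_t(q,\eta+\zeta)$ restricted to times in $(t_i,t]$.

For every $\zeta$, this intensity has spatial marginal at most $4\Delta\mu$, and
$$0\le\Gamma\le a+2\Delta\,\mu(B(x)\cap B(y)).$$
The row integrals of $\Gamma$ are thus $O(\Delta)$. So (3) holds for the conditional law with $\beta=0$.

The conditional chain reaches the empty configuration in unit time with probability bounded below, so it converges to equilibrium. Letting $s\to\infty$ and averaging over $\eta$ gives

$$\mathbb E[\operatorname{Var}(F\mid\eta);\ \eta\text{ regular}]\le2\mathcal E_t(F). \tag{4}$$

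*Step 3: the old points.* Let $G(\eta)=\mathbb E[F\mid\eta]$. Take $p$ with time at most $t_i$ and $c_{t_i}(p,\eta)>0$. The law of $\zeta$ given $\eta+p$ has density
$$h_p=c_t(p,\eta+\zeta)/c_{t_i}(p,\eta)$$
with respect to its law given $\eta$. For regular $\eta$ we have $h_p\le2$, so $\operatorname{Var}(h_p\mid\eta)\le1$. Since $\nabla_pG=\mathbb E[h_p\nabla_pF\mid\eta]+\operatorname{Cov}(h_p,F\mid\eta)$,
$$(\nabla_pG)^2\le2\mathbb E[h_p(\nabla_pF)^2\mid\eta]+2\operatorname{Var}(F\mid\eta).$$

Integrate against $c_{t_i}(p,\eta)dp$ and use Lemma 3, (2) and (4). This gives $\mathcal E_{t_i}(G)\le6R\,\mathcal E_t(F)+R\beta$. The law of total variance, (4) and $\mathrm P(t_i,\gamma)$ now yield

$$\operatorname{Var}F\le20R\,\mathcal E_t(F)+4R\beta+\gamma. \tag{5}$$

*Step 4: restoring the constant.* Apply (5) to $F_s$ with $s=\log(20R)$, and insert the result in (3). We obtain $\operatorname{Var}F\le3\mathcal E_t(F)+\gamma+O(R^3\beta)$. ∎

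### B.3 Proof of Theorem 4

Let $\eta^x$ be $\eta$ without its point within distance $r$ of $x$, if there is one. There is at most one such point, since $2r<1$. Define
$$F_{x,i}(\eta)=\mu_{t_i}^{\eta^x}(B(x)),\qquad\alpha=\sqrt n\,\Delta,$$
and the following events.

- $E_i^-$: $F_{x,j}(\xi)\ge1-\alpha$ for all $x\in\mathcal N$ and $j\le i$.
- $E_i^+$: $\mu^\eta_{t_j}(B(x)\cap B(y))\le(1+\delta/2)I(x,y)+\kappa/4$ for all $x,y\in\mathcal N$, all $j\le i$, and all $\eta$ obtained from $\xi_{t_j}$ by at most $n$ deletions.

Let $E_i=E_i^-\cap E_i^+$ and $\beta_i=1-\mathbb P(E_i)$. Then $\beta_0=0$.

Suppose that $E_i^-$ holds. Let $s\in(t_{j-1},t_j]$ with $j\le i$, let $\eta\subset\xi_s$, and let $x$ be farther than $2r$ from $\eta$. Then $\eta\subset\xi_{t_j}^{x'}$, where $x'$ is the net point of $x$. Hence

$$\mu_s^\eta(B(x))\ge e^{-\Delta}F_{x',j}-\sigma\ge1-2\alpha. \tag{6}$$

This gives (R1). Similarly, $E_i^+$ gives (R2): we have $\mu_s^\eta\le e^\Delta\mu_{t_{j-1}}^\eta$, and passing to net points changes both the mass and the volume of a lens by at most $2\sigma$.

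So on $E_i$, the configuration $\xi_t$ is robust for every $t\le t_i$. Starting from the trivial $\mathrm P(0,0)$, Lemma 4 gives

$$\mathrm P(t,R^5\beta_i)\quad\text{for all }t\le t_i. \tag{7}$$

We prove by induction that $\beta_i\le R^{8i}e^{-n^9}$. Since $R^{8J}\le e^{32n^8}$, this proves the theorem. Assume the bound up to index $i$.

*Step 1: concentration.* We follow the argument of Gromov & Milman (1983). Let $F=F_{x,i}$, and let $\bar F_i$ be its median, which does not depend on $x$.

If $p$ has location $z$ within distance $r$ of $x$, then $\nabla_pF=0$. Otherwise $\nabla_pF=-\mu^{\eta^x}_{t_i}(B(x)\cap B(z))$. When $\eta$ and $\eta^x$ are regular, this gives $|\nabla_pF|\le3\varepsilon$, and

$$\int\mu_{t_i}^{\eta^x}(B(x)\cap B(z))\,\mu_{t_i}^\eta(dz)\le(1+2\delta)^2\le2. \tag{8}$$

By Lemma 3, $\int(\nabla_pF)^2c\le12n\varepsilon$ for such $\eta$.

Fix a sign, and put $X=\pm(F-\bar F_i)$, $\pi(s)=\mathbb P(X\ge s)$ and $\ell=n^{-18}$. For $s\ge0$, the function $\min(1,(X-s)_+/\ell)$ has variance at least $\pi(s+\ell)/2$. Its energy is at most $12n\varepsilon\ell^{-2}\pi(s-\ell)+R\beta_i$, where the last term is obtained as in (2). By (7),
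$$\pi(s+\ell)\le\tfrac12\pi(s-\ell)+3R^5\beta_i .$$
Iterating $\lfloor\Delta/(2\ell)\rfloor$ times gives

$$\mathbb P(|F_{x,i}-\bar F_i|>\Delta)\le e^{-n^{10}}+R^6\beta_i. \tag{9}$$

The same bound holds at every index $j\le i$.

*Step 2: the median is $1+O(\Delta)$.* Let $f_j=(1+t_j)\mathbb P(x\in V_{t_j})=\mathbb E\mu_{t_j}(B(x))$.

Outside probability $e^{-n^8}$, the event $E_j$ holds and $|F_{y,j}-\bar F_j|\le\Delta$ for all $y\in\mathcal N$. Then $\bar F_j\le2$, and $\mu_{t_j}(B(x))=\bar F_j+O(\Delta)$ for each $x$ farther than $2r$ from the IPs. A fixed $x$ is within $2r$ of some sample with probability at most $\sigma$. Also $\mu_{t_j}(B(x))$ is at most $2$ on $E_j$ and at most $e^n$ always. Hence $f_j=\bar F_j+O(\Delta)$.

Take such a typical state with $x$ vacant, and put $\lambda=(e^\Delta-1)\mu_{t_j}(B(x))$. The probability that $x$ is covered during the next step is at most $\lambda$. It is at least $\lambda e^{-8\Delta}$, because it suffices that a sample $z$ arrive in $B(x)\cap V_{t_j}$ and no other in $(B(x)\cup B(z))\cap V_{t_j}$. Consequently

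$$f_{j+1}-1=(f_j-1)(1-\Delta f_j)+O(\Delta^2),\qquad f_0=1 .$$

If the error term is at most $C_0\Delta^2$, induction gives $|f_j-1|\le2C_0\Delta$. Thus $\bar F_i=1+O(\Delta)$, with an absolute constant.

*Step 3: the lower bound at the next time.* Condition on $\xi_{t_i}$, with $E_i$ holding. We have
$$F_{x,i+1}\ge F_{x,i}-\sum_z\mu_{t_i}^{\xi^x}(B(x)\cap B(z)),$$
where $z$ runs over the samples that arrive in $V_{t_i}$ during the step, farther than $r$ from $x$.

These samples form a Poisson process of intensity at most $2\Delta\mu_{t_i}$. Each term of the sum is at most $3\varepsilon$, and by (8) the sum has mean at most $4\Delta$. Its exponential moment at parameter $1/(3\varepsilon)$ is therefore at most $e^{8\Delta/(3\varepsilon)}$. So it exceeds $11\Delta$ with probability at most $e^{-\Delta/\varepsilon}$. With (9), Step 2 and a union bound over $\mathcal N$,

$$\mathbb P(E_i\setminus E_{i+1}^-)\le e^n\big(2e^{-n^{10}}+R^6\beta_i\big). \tag{10}$$

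*Step 4: the upper bound at the next time.* Put $t=t_{i+1}$, $E=E_i\cap E^-_{i+1}$ and $m=n^{14}$. Let $W$ be the set of points farther than $2r$ from $Z_t$. Fix a lens $S=B(x)\cap B(y)$, and let
$$Y=\max_\eta\mu_t^\eta(S\cap W),$$
where $\eta$ ranges over $\xi_t$ with at most $n$ deletions. Then $\mu_t^\eta(S)\le Y+n\sigma$ for all these $\eta$.

Take $x_1,\dots,x_j$, with $j\le m$, pairwise farther than $r$ apart, and let $U$ be the union of their exclusion balls. The number $N_U$ of IPs in $U$ has compensator
$$\Lambda=\int_0^t\mu_s(U)\frac{ds}{1+s}.$$
Suppose that $E$ holds and that all $j$ points lie in $W$. For $s\le t$, each ball has $\mu_s$-mass at least $1-2\alpha$ by (6). Each pairwise intersection has mass at most $3e^\Delta\varepsilon$ by $E_i$. Bonferroni's inequality gives $\Lambda\ge j(1-3\alpha)\tau$.

The exponential martingale $\alpha^{N_U}e^{(1-\alpha)\Lambda}$ has mean at most $1$. Hence

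$$\mathbb P(E,\ x_1,\dots,x_j\in W,\ N_U\le n)\le\alpha^{-n}e^{4\alpha nm}(1+t)^{-j}. \tag{11}$$

Now $Y^m$ is at most $(1+t)^m$ times the volume of the tuples in $(S\cap W)^m$ whose balls together contain at most $n$ IPs. Call an entry of a tuple *fresh* if it is farther than $r$ from all earlier entries, and apply (11) to the fresh entries. A factor $1+t$ remains for each other entry. Given its predecessors, such an entry ranges over volume at most $m\,v(r)$. Integrating the entries from last to first gives

$$\mathbb E[Y^m;E]\le\alpha^{-n}e^{4\alpha nm}(|S|+m\sigma)^m .$$

Since $\alpha n=o(\delta)$ and $\delta m=n^{10}$, Markov's inequality gives
$$\mathbb P\big(E,\ Y>(1+\delta/2)(|S|+m\sigma)\big)\le e^{-n^{10}/4}.$$
Also $(2m+n)\sigma\le\kappa/4$. A union bound over $\mathcal N^2$ yields $\mathbb P(E\setminus E_{i+1}^+)\le e^{-n^9}$.

Together with (10), this gives $\beta_{i+1}\le R^7\beta_i+2e^{-n^9}$, which closes the induction. ∎

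## Appendix C. Proof of Theorem 1: the covariance

We also write $\mu_t(x)$ for the density of $\mu_t$, and put $\nu_t=\mu_t-1$.

### C.1 Correlation functions

Let $x_1,\dots,x_j$, with $j\le n$, be pairwise farther than $r$ apart. Let $U$ be the union of their balls, and let $P$ be the probability that all $j$ points are vacant at time $t$. Then
$$\frac{dP}{d\tau}=-\mathbb E[\mu_t(U);\text{ all vacant}].$$
When $\xi_t$ is regular and the points are vacant, $\mu_t(U)=j(1+O(\delta))$. By Theorem 4, irregular configurations contribute at most $ne^{n-n^8}$, whereas $e^{-j\tau}\ge e^{-n^2}$. Integrating gives

$$\mathbb E\,\mu_t(x_1)\cdots\mu_t(x_j)=1+O(jn\delta). \tag{12}$$

By repeated use of (1), the $j$-point correlation function of $\xi_t$ is
$$\mathbb E[c(p_1,\xi)\,c(p_2,\xi+p_1)\cdots c(p_j,\xi+p_1+\dots+p_{j-1})].$$
The product vanishes unless the locations are more than $1$ apart. For such locations and regular $\xi$, it equals $(1+O(jn\delta))\prod_i\mu_t(x_i)/(1+s_i)$.

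Take the expectation with (12) and integrate over the times $s_i$. This gives the main term of part (c). By (1), the contribution of irregular $\xi$ has total integral at most $e^{nj}\,\mathbb P(\xi\text{ not robust})\le e^{-n}$. This proves (c).

### C.2 Linear response

**Lemma 5.** *For $t\le T$ and real $f\in L^2(\Omega)$, the statistic*
$$W_t(f)=\int f\,d\mu_t+Z_t(Af)$$
*has variance $O(n^{-2})\|f\|_2^2$.*

*Proof.* Take $\|f\|_2=1$. Since $\|Af\|_\infty\le1$, we have $|W_t(f)|\le R$. Adding a point at $z$ changes $W_t(f)$ by $-\int_{B(z)}f\nu_t$. Theorem 4, Lemma 3 and (2) give

$$\operatorname{Var}W_t(f)\le6n\,\mathbb E\int\mu_t(z)\Big(\int_{B(z)}f\nu_t\Big)^2dz+O(R^3e^{-n^8}).$$

By Schur's test, the expectation is at most

$$\sup_y\iint a(y,z)a(z,y')\,\big|\mathbb E\,\nu_t(y)\mu_t(z)\nu_t(y')\big|\,dz\,dy' .$$

Expand the inner expectation into four moments of $\mu_t$. If $y,z,y'$ are pairwise farther than $r$ apart, their leading terms cancel by (12), leaving $O(n\delta)$.

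Otherwise, bound $\mu_t$ by $1+t$ at each entry of $(y,z,y')$ that is not fresh, and apply (12) to the rest. These triples contribute $O((1+\sigma)^2-1)=O(\sigma)$. The variance is thus $O(n^2\delta)=O(n^{-2})$. ∎

### C.3 Parts (a) and (b)

In this subsection, index the process by logarithmic time $u\in[0,\tau]$. Let $\mathcal M$ be the counting measure of the IPs minus its compensator $\mu_u(dz)\,du$. Put $g_u=e^{-(\tau-u)A}g$. Then $\partial_ug_u=Ag_u$, and $\|g_u\|_2\le2\|g\|_2$ by Lemma 1.

An IP that arrives at $z$ at time $u$ satisfies $g(z)=g_u(z)+\int_u^\tau Ag_s(z)\,ds$. Summing over the IPs gives the exact identity

$$Z_t(g)=Y+\int_0^\tau W_u(g_u)\,du,\qquad Y=\iint g_u(z)\,\mathcal M(dz,du). \tag{13}$$

By Lemma 5, the integral of $W_u$ has standard deviation $O(\tau/n)\|g\|_2$. By the martingale isometry and (12),

$$\operatorname{Var}Y=(1+O(n\delta))\int_0^\tau\|g_u\|_2^2\,du=(1+O(n\delta))\,\tau\langle g,\Psi(2\tau A)g\rangle .$$

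The total error in the variance is $O(\tau n^{-1/2})\|g\|_2^2$. Since $\tau\le D^2$ and $n=D^{2K+5}$, this proves (a).

For (b), normalize $g$ so that $\int_0^\tau\|g_u\|_2^2du=1$. As $A\preceq1$ and $t\ge1$, we get $\|g\|_2^2\le8/3$. The hypothesis then gives $\tau\|g\|_4^4\to0$. The centered integral in (13) tends to zero in $L^2$, so it suffices to treat $Y$.

We use the martingale central limit theorem (Jacod & Shiryaev, 2003, Chapter VIII). It states that the terminal value converges to $\mathcal N(0,1)$ if the predictable quadratic variation tends to $1$ in probability and the expected sum of fourth powers of the jumps tends to $0$.

The function $(Af)^2$ is the image of $f\otimes f$ under the operator with kernel $a(z,y)a(z,y')$. This operator composed with its adjoint has kernel $I(z,z')^2$, whose row integrals are at most $\varepsilon+v(r)\le2\varepsilon$. Hence $\|Af\|_4^4\le2\varepsilon\|f\|_2^4$. Since $g_u=g-\int_u^\tau Ag_s\,ds$,

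$$\sup_u\tau\|g_u\|_4^4=O(\tau\|g\|_4^4+\tau^5\varepsilon)\to0 .$$

With (12), this is the condition on the jumps.

The predictable quadratic variation is $1+\int_0^\tau\!\int g_u^2\,\nu_u\,dz\,du$. Splitting pairs of points at distance $r$ and using (12) gives
$$\mathbb E\Big(\int\varphi\,\nu_u\Big)^2=O(n\delta)\|\varphi\|_1^2+O(\sigma)\|\varphi\|_2^2 .$$
Taking $\varphi=g_u^2$ shows that the quadratic variation tends to $1$ in $L^2$. ∎

## Appendix D. Proof of Theorem 2: the structure factor

The decision on a sample depends only on chains of successively earlier samples with consecutive distances at most $1$. The expected number of chains with $m$ steps that start in a given cube of side $1$ is at most $b_m=D^{2D}T^m/m!$. Hence the process is well defined on $\mathbb R^D$. Outside probability $b_m$, its restriction to the cube agrees with the process run on the samples within distance $m$ of the cube.

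For $j\in\mathbb Z^D$, let $Y_j$ be the sum of $e^{i\omega\cdot z}$ over the IPs in $j+[0,1)^D$. The hard core gives $|Y_j|\le D^D$. Disjoint regions contain independent samples, so
$$|\operatorname{Cov}(Y_0,Y_j)|=O(D^{2D}b_m)\quad\text{when }\|j\|_\infty\ge2m+2 .$$
Since $T^m/m!\le2^{-m}$ for $m\ge2eT$, we get, uniformly in $\omega$,

$$\sum_j(1+\|j\|_1)\,|\operatorname{Cov}(Y_0,Y_j)|\le e^{O(D^2\log D)} .$$

By stationarity, the variance of the sum over $Q_H$, divided by $H^D$, equals
$$\sum_j\operatorname{Cov}(Y_0,Y_j)\prod_i(1-|j_i|/H)_+ .$$
It therefore converges as $H\to\infty$, with error $e^{O(D^2\log D)}/H$.

Take $H=\lceil e^{D^3}\rceil$, and place $Q_H$ at the center of a torus of side $3H$. Using the same samples, the torus process and the process in $\mathbb R^D$ agree on $Q_H$ outside probability $H^Db_H\le e^{-H}$. Their statistics on $Q_H$ are bounded by $(DH)^D$, so the disagreement has a negligible effect on means and variances. The intensity now follows from (12).

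Apply the estimate of Appendix C.3 to the real and imaginary parts of $g=e^{i\omega\cdot x}\mathbf 1_{Q_H}$. This gives
$$S_t(\omega)=\frac{\langle g,\Psi(2\tau A)g\rangle}{\|g\|_2^2}+O(n^{-1/2}).$$

We have $Ag=\hat a(\omega)g$ except within distance $1$ of the boundary of $Q_H$. Hence $\|Ag-\hat a(\omega)g\|_2=O(\sqrt{D/H})\|g\|_2$. The map $s\mapsto\Psi(2\tau s)$ is $O(\tau)$-Lipschitz on $[-\varepsilon,1]$. By the spectral theorem, the quotient above equals $\Psi(2\tau\hat a(\omega))+O(\tau\sqrt{D/H})$. ∎

## Appendix E. Proof of Theorem 3: comparison with DPPs

In our units $k(x,y)=\rho^{\|x-y\|^2}=\mathbb E\,e^{i\omega\cdot(x-y)}$, where $\omega\sim\mathcal N(0,2\log(1/\rho)\,\mathrm{Id})$.

*(a)* The convergence in Appendix D is uniform in $\omega$, so $\mathcal R(Z_t)=\mathbb E\,S_t(\omega)$.

We have $\hat a(\omega)=\mathbb E\cos(\|\omega\|X_1)$, with $X$ uniform in the unit ball. The variable $\sqrt DX_1$ converges in law to $\mathcal N(0,1)$, so its characteristic function converges locally uniformly. Also, $\|\omega\|^2/D$ concentrates exponentially around $2\log(1/\rho)$. Thus, for each fixed $s>0$, we have $|\hat a(\omega)-\rho|\le s$ outside an exponentially small probability. On the exceptional set, $S_t\le2$ by Theorem 2.

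For $u>0$, we have $|u\Psi'(u)/\Psi(u)|\le1$ and $\Psi(u)\ge1/(1+u)$. The first bound lets us replace $\hat a(\omega)$ by $\rho$ at a relative cost $O(s/\rho)$, for small $s$. The second, with $\tau=O(D\log D)$, makes the additive errors negligible. Letting $s\to0$ proves (a).

*(b)* Let $\lambda$ be the intensity and $1-h(x)$ the normalized pair correlation, so that $0\le h\le1$. Counts in large cubes have nonnegative variance, which forces $\lambda\int h\le1$.

Expanding the squared norm and splitting the integral at radius $1-s$ gives

$$\mathcal R(Z)=1-\lambda\int k(0,x)h(x)\,dx\ \ge\ 1-\lambda(1-s)^D-\rho^{(1-s)^2}.$$

Let $D\to\infty$ and then $s\to0$.

A stationary DPP with Hermitian kernel $\mathcal K$ has $h(x)=|\mathcal K(0,x)|^2/\lambda^2\ge0$, so the bound applies to it. ∎
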